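\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\myParagraph}[1]{\medskip\noindent{\sffamily\bfseries #1}}

\title{Near-Optimal Halfplane and Disk Scan Statistics for Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give faster algorithms for spatial scan statistics in the full model of Matheny, Xie, and Phillips, where a trajectory counts toward a region if it enters the region at all. Consider curves of length at most $L$ in the unit square, with statistical error $\eps$ and spatial error $\alpha$. Up to logarithmic factors, we reduce the runtime from $\alpha^{-1}\eps^{-3}$ to $\alpha^{-1/2}\eps^{-2}$ for halfplanes, from $(L/\alpha)^3\eps^{-4}$ to $\min\{L+1,L/\eps\}\,\alpha^{-1}\eps^{-2}$ for disks, and from $L\alpha^{-4}\eps^{-2}$ to $\alpha^{-2}\eps^{-2}$ for rectangles. For $L\ge4$, unconditional lower bounds match the first two results. For rectangles the exponent of $1/\eps$ is optimal, and lowering the exponent of $1/\alpha$ would solve Orthogonal Vectors in truly subquadratic time. The main tool is a sweep that tracks all quantiles of a moving population through a fixed set of about $\eps^{-2}$ imprecise comparisons.
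\end{abstract}

\section{Introduction}

A spatial scan statistic~\cite{Kul97} searches a family of shapes for the region where a recorded population differs most from a baseline population. When the individuals move, the data are trajectories, and a brief visit to a region may be all that matters. Matheny, Xie, and Phillips~\cite{MXP} formalized this as the \emph{full model}: a trajectory is counted once if it meets the shape, however often it does so. Their other two models reduce to scanning points. For the full model they replace each trajectory by a coreset of $k$ points, generate shapes from a small sample of trajectories, and evaluate these on a larger sample.

The larger sample has about $k/\eps^2$ points, but scanning it with disks takes about $k^3/\eps^4$ time. Since $k$ is often in the hundreds in their data, this gap is the main obstacle to accurate scanning. We are not aware of later improvements for this model.

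\myParagraph{Our Contributions.}
We improve every runtime in Table~1 of~\cite{MXP} by a polynomial factor. For halfplanes, and for disks whose radius is not large compared with the curves, the scan takes time nearly linear in the size of the sample. If $L=\Omega(1)$, this holds for disks of all radii.

Section~\ref{sec:spatial} shows that the question of which of two curves is closer to a disk center has an approximate answer that changes rarely along one fixed tour of all centers. Section~\ref{sec:sampling} estimates all range counts from about $\eps^{-2}$ such pairwise comparisons. Section~\ref{sec:algo} turns these facts into scanning algorithms and gives a separate algorithm for rectangles. Section~\ref{sec:lower} proves the lower bounds. Theorem~\ref{thm:main} and Table~\ref{tab:alg} collect the results.

\section{Preliminaries and Overview}
\label{sec:prelim}

\myParagraph{Trajectories and discrepancy.}
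The input is a multiset $T$ of polygonal curves in $[0,1]^2$ and a nonempty recorded part $T_r\subseteq T$. Each curve has at most $m$ waypoints and length at most $L$, where $\alpha\le L\le1/\alpha$. Let $r$ and $b$ be the uniform probability measures on $T_r$ and $T$, and let $\mu=(r+b)/2$. The discrepancy of a set $A$ of curves is $\Phi(A)=\phi(r(A),b(A))$.

As in~\cite{MP21}, $\phi$ is any function that can be evaluated in constant time and is Lipschitz. We normalize it so that $|\phi(x,y)-\phi(x',y')|\le|x-x'|+|y-y'|$. This covers $|r-b|$, and it covers Kulldorff's function once the arguments are kept away from $0$ and $1$.

We use a real RAM that draws from $r$ or $b$ in constant time. The failure probability is $\delta$, and $\Ot$ hides factors polylogarithmic in all parameters, including $1/\delta$.

\myParagraph{Spatial error.}
Shapes are closed halfplanes, disks, or axis-parallel rectangles. Let $H(C)$ be the set of curves in the unit square that meet $C$. Let $C^{-\alpha}$ be the set of centers of radius-$\alpha$ disks contained in $C$. A \emph{rule} assigns a set of curves $A(C)$ to every shape. It is an \emph{$\alpha$-rule} if
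\[
H(C^{-\alpha})\subseteq A(C)\subseteq H(C)\qquad\text{for all }C.
\]
These are the conditions of limited false negatives and no false positives from~\cite{MXP}. That paper phrases the former through translates of the curve. We phrase it through penetration depth, which is what its coresets guarantee.

Finite coresets $P_t\subseteq t$ define the \emph{coreset rule} $A_P(C)=\{t:P_t\cap C\neq\emptyset\}$. It is an $\alpha$-rule if $P_t$ consists of $O(L/\alpha)$ evenly spaced points. For halfplanes it is enough to keep a kernel of $O(1/\sqrt\alpha)$ waypoints, which can be found in $\Ot(m+1/\sqrt\alpha)$ time~\cite{AHV04,Cha06}.

\begin{definition}
A shape $\hat C$ and a number $\hat\Phi$ are \emph{$\eps$-approximate for a rule $A$} if
\[
|\hat\Phi-\Phi(A(\hat C))|\le\eps\qquad\text{and}\qquad\hat\Phi\ge\Phi(A(C))-\eps\quad\text{for every shape }C.
\]
They are \emph{$(\eps,\alpha)$-approximate} if this holds for some $\alpha$-rule.
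\end{definition}

Every $\alpha$-rule gives the same guarantee on the original curves. If $\omega(C)=(r+b)(H(C)\setminus H(C^{-\alpha}))$ is the mass that only grazes $C$, then $\Phi(H(\hat C))\ge\Phi(H(C))-2\eps-\omega(C)-\omega(\hat C)$ for all $C$.

\begin{theorem}\label{thm:main}
Each of the following can be computed with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Given coresets of at most $k$ points each, an $\eps$-approximate solution for the coreset rule, in time $\Ot(k/\eps^2)$ for halfplanes, $\Ot(k/\eps^3)$ for disks, and $\Ot(k^2/\eps^4)$ for rectangles.
\item[(b)] An $(\eps,\alpha)$-approximate solution, in time
\[
\Ot\Big(\frac1{\sqrt\alpha\,\eps^2}\Big)\text{ for halfplanes},\qquad
\Ot\Big(\frac{L+1}{\alpha\eps^2}\Big)\text{ for disks},\qquad
\Ot\Big(\frac1{\alpha^2\eps^2}\Big)\text{ for rectangles}.
\]
For disks of radius at most $\rho\in[\alpha,1]$ the time is $\Ot((L+\rho)/(\alpha\eps^2))$.
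\end{enumerate}
\end{theorem}

As in~\cite{MXP}, the bounds in (b) leave out the $\Ot(m/\eps^2)$ time needed to read the sampled curves. All our algorithms use a rule fixed in advance, except the disk algorithm in (b), whose rule depends on its random sample. Even there, the reported set comes from a family of $|T|\cdot\Ot(\alpha^{-4})$ sets defined without reference to the labels.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|r|cc|ccc|}
\hline
&\multicolumn{2}{c|}{Coresets of size $k$}&\multicolumn{3}{c|}{Spatial error $\alpha$}\\
Shape&\cite{MXP}&New&\cite{MXP}&New&Lower bound\\\hline
Halfplanes&$k^2/\eps^3$&$k/\eps^2$&$\frac1{\alpha\eps^3}$&$\frac1{\sqrt\alpha\,\eps^2}$&$\frac1{\sqrt\alpha\,\eps^2}$\\
Disks&$k^3/\eps^4$&$k/\eps^3$&$\frac{L^3}{\alpha^3\eps^4}$&$\frac{\min\{L+1,\,L/\eps\}}{\alpha\eps^2}$&$\frac L{\alpha\eps^2}$\\
Disks, radius $\le\rho$&&&&$\frac{L+\rho}{\alpha\eps^2}$&$\frac L{\alpha\eps^2}$\\
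Rectangles&$k^4/\eps^5$&$k^2/\eps^4$&$\frac L{\alpha^4\eps^2}$&$\frac1{\alpha^2\eps^2}$&$\frac L{\alpha\eps^2}$\\\hline
\end{tabular}
\caption{\label{tab:alg}Runtimes in the full model, without logarithmic factors. The lower bounds are unconditional (Theorem~\ref{thm:lower}); the one for halfplanes takes $L\ge4$. For rectangles see also Theorem~\ref{thm:ov}.}
\end{table}

\myParagraph{Scanning by comparisons.}
Fix the center of a disk and give each curve a \emph{height}, its distance from that center. The disks with this center cut out the sublevel sets of the height. So scanning amounts to tracking the quantiles of the heights as the center moves. We will do this using only comparisons between pairs of curves.

\begin{definition}\label{def:sweep}
A \emph{sweep} with tolerance $\beta\ge0$ has $M$ linearly ordered positions. At each position every curve $u$ has a real height $f_u$, a Boolean flag, and for each $s\in\{0,1,3,5\}$ a set of curves $A^s_u$ with
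\begin{equation}\label{eq:comp}
\{f\le f_u+s\beta\}\ \subseteq\ A^s_u\ \subseteq\ \{f\le f_u+(s+1)\beta\}.
\end{equation}
Here $\{f\le z\}$ means $\{t:f_t\le z\}$. The bit $[t\in A^s_u]$, as a function of the position, is a \emph{comparator}. The sweep has \emph{cost} $K\ge1$ if the initial value and the list of changes of any one comparator or flag can be computed in time $K$.
\end{definition}

We write $A_u$ for $A_u^3$. The flag of $u$ indicates that $A_u$ corresponds to a permitted shape, such as a disk of radius at most $\rho$.

\myParagraph{Remaining challenges.}
Disk centers range over the plane, and we need one order of them in which every comparator changes rarely. We obtain it by allowing $\beta>0$. The sets $A_u$ then need not be nested, and a large part of the population may lie within $\beta$ of one height. The estimator must detect when this makes it unreliable, and must still find a reliable set near every height.

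\section{Spatial Approximation of Comparisons}
\label{sec:spatial}

This section builds the sweep for disks. We first bound how well a convex function is approximated by one plane per grid cell.

\begin{lemma}\label{lem:convex}
Let $\psi:\R^2\to\R$ be convex and let $B$ be a square of side $a$. Suppose all subgradients of $\psi$ at points of $B$ lie in a set of diameter $D$. Divide $B$ into a $2^i\times2^i$ grid. For each cell $Q$ let $\ell_Q$ be an affine function supporting $\psi$ at the center of $Q$, and put $\gap(Q)=\max_Q(\psi-\ell_Q)$. This maximum is attained at a corner, and $\sum_Q\gap(Q)\le4aD$.
\end{lemma}
\begin{proof}
The function $\psi-\ell_Q$ is convex, so it is maximized at a corner. It is also nonnegative. Hence, if $Q$ has center $x$, then $\gap(Q)$ is at most the sum over its two diagonals $[x-e,x+e]$ of the second difference $\psi(x+e)-2\psi(x)+\psi(x-e)$.

Along one diagonal line of the grid, the corners and centers form an arithmetic progression with step $e$. The increments of $\psi$ along it are nondecreasing, and any two differ by at most $D|e|$. So the second differences on this line sum to at most $D|e|\le Da/2^i$. There are fewer than $4\cdot2^i$ such lines.
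\end{proof}

\myParagraph{Positions and heights.}
Let $\beta\le1/2$ be a power of two. Let $\rho\in[\beta,1]\cup\{\infty\}$ and put $\bar\rho=\min\{\rho,1\}$. Let $P_t$ consist of points spaced $\beta$ apart along $t$, so that $|P_t|\le1+L/\beta$ and all of $t$ is within $\beta$ of $P_t$. Define the $1$-Lipschitz function
\[
f_t(x)=\min\{\dist(x,P_t),\rho\}.
\]
When $\rho<\infty$ we also allow $t$ to be the empty curve, with $f_\emptyset\equiv\rho$.

Divide $B_0=[-2/\beta,2/\beta]^2$ into \emph{pixels} of side $\beta$. The positions are the $M=16/\beta^4$ pixel centers, in depth-first order of the complete quadtree on $B_0$. Every quadtree square is then an interval of positions.

\begin{lemma}\label{lem:comp}
For these positions and heights there are comparators satisfying~\eqref{eq:comp}. Each depends only on $s$, $P_t$, and $P_u$, and can be computed in $\Ot((L+\bar\rho)/\beta)$ time.
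\end{lemma}
\begin{proof}
We partition $B_0$ into quadtree squares labeled $0$ or $1$. Label $1$ is correct where $f_t\le f_u+(s+1)\beta$, and label $0$ is correct where $f_t>f_u+s\beta$. Whenever we reach a pixel, we stop and label it by evaluating both heights at its center. Let $W=P_t\cup P_u$.

\emph{First stage.} Start from $B_0$. For a square $B$ with side $a>\beta$ and center $x_B$, put $h=\min\{f_t(x_B),f_u(x_B)\}$. If $\dist(x_B,W)\ge\rho+a$, both heights equal $\rho$ on $B$, and we label it $1$. Otherwise, if $h\ge100a$, we pass $B$ to the second stage. Otherwise we split $B$.

A square that is split has $\dist(x_B,W)<101a$. Since $W$ lies on two curves of length at most $L$, it is covered by $O(1+L/a)$ disks of radius $a$. So this stage creates $O(1+L/a)$ squares of side $a$. The root is split, so any square passed on has a parent that was split. Such a square therefore satisfies $100a\le h\le201a$, and also $a\le\rho$.

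\emph{Second stage.} The function
\[
\psi_t(x)=|x|^2-f_t(x)^2=\max\Big\{\max_{p\in P_t}\big(2\langle x,p\rangle-|p|^2\big),\ |x|^2-\rho^2\Big\}
\]
is convex; the last term is absent if $\rho=\infty$. For a square $B$ passed on, fix
\[
\lambda=(2s+1)\beta h,\qquad\Delta=\beta h/10,\qquad\psi=\max\{\psi_t,\psi_u-\lambda\}.
\]
For a subsquare $Q$, let $\ell_Q$ support, at the center of $Q$, whichever of $\psi_t$ and $\psi_u-\lambda$ is larger there, preferring $\psi_t$ in a tie. Then $\ell_Q$ also supports $\psi$. Split $Q$ if $\gap(Q)>\Delta$, and otherwise label it as follows. Note that $0.99h\le\min\{f_t,f_u\}\le1.01h$ on $B$, and that $s\beta\le0.05h$.
\begin{itemize}
\item If $\ell_Q$ was chosen for $\psi_t$, then $\psi_u-\lambda\le\ell_Q+\Delta\le\psi_t+\Delta$ on $Q$. Thus $f_t^2-f_u^2\le(2s+1.1)\beta h$. Since $f_t+f_u\ge1.98h$ and $s\le5$, we get $f_t-f_u\le(s+1)\beta$. Label $Q$ with $1$.
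\item Otherwise $\psi_t\le\psi_u-\lambda+\Delta$ on $Q$, so $f_t^2-f_u^2\ge(2s+0.9)\beta h$. In particular $f_u<f_t$, and so $f_u\le1.01h$. If $f_t\le f_u+s\beta$ held at some point, we would have $f_t^2-f_u^2\le2.07s\beta h$ there, a contradiction for $s\le5$. Label $Q$ with $0$.
\end{itemize}

\emph{Size.} A subgradient of $\psi$ at $x\in B$ is a convex combination of gradients of the terms attaining the maximum. Each such gradient is $2x$, or is $2p$ for some $p\in W$ with
\[
|x-p|^2\le|x|^2-\psi(x)\le(1.01h)^2+\lambda=O(a^2).
\]
So Lemma~\ref{lem:convex} applies with $D=O(a)$. If $\rho=\infty$, only the gradients $2p$ occur, and also $D=O(1)$. In either case $D=O(\min\{a,\bar\rho\})$. Hence at most $4aD/\Delta=O(\min\{a,\bar\rho\}/\beta)$ subsquares of $B$ are split on each level. Summing over the levels and over the $O(\log\frac1\beta)$ values of $a$, the number of squares is
\[
\sum_aO\Big(\Big(1+\frac La\Big)\frac{\min\{a,\bar\rho\}}\beta\log\frac1\beta\Big)=O\Big(\frac{L+\bar\rho}\beta\log^2\frac1\beta\Big).
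\]
Each square needs $O(1)$ nearest-neighbor queries in $P_t$ and $P_u$, at its center and corners. These take logarithmic time with Voronoi diagrams. The comparator changes only between consecutive leaves.
\end{proof}

\section{Multi-Level Trajectory Sampling}
\label{sec:sampling}

Fix any sweep. The two-level method compares a net of about $1/\eps$ curves with a sample of about $1/\eps^2$ curves, which makes $1/\eps^3$ pairs. We use many levels, and compare a net of $2^j$ curves with only about $2^{-j}/\eps^2$ samples. Shrinking the sample down a hierarchy is the idea behind the point-set algorithm of~\cite{MP21}; here the compared pairs are fixed once for all positions.

\myParagraph{Pivots and samples.}
Let $\Lambda=\lceil c_0\log(2M/(\eps\delta))\rceil$ for a large constant $c_0$. Let $n=2^J$ be the least power of two that is at least $\Lambda/\eps$. Then $J+2\le\Lambda$. Make the following independent choices, treating repeated curves as distinct elements.
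\begin{itemize}
\item Draw a list $N$ of $n$ \emph{pivots} from $\mu$.
\item Choose a random permutation of $N$. For $0\le j\le J$, let $N_j$ be its first $2^j$ elements.
\item For $\nu\in\{r,b\}$ and $0\le j\le J$, draw a sample $S^\nu_j$ of $\lceil\Lambda^4/(2^j\eps^2)\rceil$ curves from $\nu$.
\end{itemize}
Put $N_{-1}=\emptyset$ and $G_j=\Lambda n/2^j$. At each position define
\[
\sigma^s(v)=|N\cap A^s_v|\quad(v\in N),\qquad q^\nu_j(v)=\frac{|S^\nu_j\cap A_v|}{|S^\nu_j|}\quad(v\in N_j).
\]
These numbers depend on $O(n^2+\sum_j2^j|S^r_j|)=\Ot(1/\eps^2)$ comparators.

Let $\preceq$ order the pivots by $\sigma^0$, with ties broken by index in $N$. Add a sentinel $\bot$ before all pivots. It has height $-\infty$, it is always flagged, and its sets $A^s_\bot$ are empty, so its counts are zero. The first claim below is the round-robin argument of Ajtai et al.~\cite{AFHN16}.

\begin{lemma}\label{lem:order}
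If $w\preceq v$, then $f_w\le f_v+\beta$. Moreover $A^1_w\subseteq A_w\cap A_v$ and $A_w\cup A_v\subseteq A^5_v$.
\end{lemma}
\begin{proof}
This is clear for $w=\bot$. If $f_w>f_v+\beta$, then~\eqref{eq:comp} gives $A^0_v\subseteq A^0_w$ and $w\in A^0_w\setminus A^0_v$. So $\sigma^0(w)>\sigma^0(v)$, contrary to $w\preceq v$. The inclusions now follow from~\eqref{eq:comp}, since $f_w+2\beta\le\min\{f_w,f_v\}+3\beta$ and $\max\{f_w,f_v\}+4\beta\le f_v+5\beta$.
\end{proof}

So for $w\preceq v$, the set $A^5_v\setminus A^1_w$ contains $A_v\triangle A_w$, and it contains exactly $\sigma^5(v)-\sigma^1(w)$ pivots. This lets us bound a variance from two counters.

\begin{lemma}\label{lem:events}
With probability at least $1-\delta$, the following hold at all positions, for all $j$ and $\nu$.
\begin{enumerate}
\item[(E1)] Any $G_j$ pivots that are consecutive in $\preceq$, or in the order by height with ties broken by index, include a member of $N_j$.
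\item[(E2)] If $w\preceq v$, then $\mu(A_v\triangle A_w)=O\big((\sigma^5(v)-\sigma^1(w)+\Lambda)/n\big)$.
\item[(E3)] If an interval $I$ contains the height of no pivot, then $\mu\{f\in I\}\le2\eps$.
\item[(E4)] For $v,w\in N_j\cup\{\bot\}$, the difference $q^\nu_j(v)-q^\nu_j(w)$ is within
\[
O\Big(\sqrt{\nu(A_v\triangle A_w)\,\Lambda/|S_j^\nu|}+\Lambda/|S_j^\nu|\Big)
\]
of $\nu(A_v)-\nu(A_w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a position. For (E1), both orders are independent of the permutation. So a given run of $G_j$ pivots misses $N_j$ with probability at most $(1-G_j/n)^{2^j}\le e^{-\Lambda}$.

For (E2), condition on the curves $v$ and $w$, which fixes $D=A^5_v\setminus A^1_w$. At least $n-2$ other pivots remain independent. By the Chernoff bound, $(n-2)\mu(D)\le\max\{2|N\cap D|,8\Lambda\}$ except with probability $e^{-\Lambda}$. Now apply Lemma~\ref{lem:order}.

For (E3), generate the pivot heights by applying their quantile function to uniform points of $[0,1]$. The preimage of an interval of mass above $2\eps$ contains one of the intervals $(i\eps,(i+1)\eps)\subseteq[0,1]$. Each of these is missed with probability $(1-\eps)^n\le e^{-\Lambda}$.

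For (E4), condition on the pivots and apply Bernstein's inequality to $1_{A_v}-1_{A_w}$. This variable lies in $[-1,1]$ and has variance at most $\nu(A_v\triangle A_w)$, so the bound fails with probability at most $2e^{-\Lambda}$.

There are $O(Mn^2J)$ events in all, and a union bound finishes the proof.
\end{proof}

For the rest of this section assume (E1)--(E4) and fix a position.

\myParagraph{Certified pivots.}
The \emph{chain} of $v\in N\cup\{\bot\}$ is $w_{-1},w_0,\dots,w_J$, where $w_j$ is the last element of $N_j\cup\{\bot\}$ with $w_j\preceq v$. Thus $\bot=w_{-1}\preceq w_0\preceq\dots\preceq w_J=v$. Link $j$ is \emph{short} if
\[
w_{j-1}=w_j\qquad\text{or}\qquad\sigma^5(w_j)-\sigma^1(w_{j-1})\le6G_j.
\]
We call $v$ \emph{certified} if it is flagged and all links $0,\dots,J$ are short. Its estimate is
\begin{equation}\label{eq:est}
\hat\nu(v)=\sum_{j=0}^J\big(q^\nu_j(w_j)-q^\nu_j(w_{j-1})\big).
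\end{equation}

\begin{lemma}\label{lem:sound}
If $v$ is certified, then $|\hat\nu(v)-\nu(A_v)|=O(\eps)$ for $\nu\in\{r,b\}$.
\end{lemma}
\begin{proof}
The differences $\nu(A_{w_j})-\nu(A_{w_{j-1}})$ sum to $\nu(A_v)$. A link with equal ends contributes no error. For any other link, $\nu\le2\mu$ and (E2) give $\nu(A_{w_j}\triangle A_{w_{j-1}})=O(G_j/n)=O(\Lambda/2^j)$. By (E4) its error is $O(\eps/\Lambda+2^j\eps^2/\Lambda^3)$, which is $O(\eps/\Lambda)$ because $2^j\le2\Lambda/\eps$. There are at most $\Lambda$ links.
\end{proof}

A pivot in a dense cluster of heights may fail to be certified. The next lemma shows that enough certified pivots remain.

\begin{lemma}\label{lem:complete}
Let $z\in\R$, and suppose every pivot of height at most $z$ is flagged. Then there are a certified $v\in N\cup\{\bot\}$ and a set $A$ with
\[
\{f\le z-7\Lambda\beta\}\subseteq A\subseteq\{f\le z\}\qquad\text{and}\qquad\mu(A\triangle A_v)\le2\eps.
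\]
\end{lemma}
\begin{proof}
\emph{Choosing a level.} Put $z_a=z-7\beta(J+2-a)$, and for $0\le a\le J+1$ let $n_a$ be the number of pivots with height in $(z_a,z_{a+1}]$. Some $a\in\{1,\dots,J+1\}$ has $n_a\le2n_{a-1}$, since otherwise $n_{J+1}\ge2^{J+1}-1>n$. Fix this $a$.

Let $j$ be the least level with $G_j\le n_{a-1}$, or let $j=J$ if there is none. Since $G_0>n$ and $G_{j-1}=2G_j$, in both cases $n_{a-1}\le2G_j$. Hence $n_a\le4G_j$. Let $v$ be the $\preceq$-last element of $N_j\cup\{\bot\}$ with height at most $z_a$. It is flagged.

\emph{The links are short.} Links beyond $j$ have equal ends, and link $0$ is short because $G_0>n$. Let $0\le i\le j$. Any $u\in N_i$ with $f_u\le z_a$ satisfies $u\preceq v$, hence $u\preceq w_i$, hence $f_u\le f_{w_i}+\beta$. Therefore
\begin{equation}\label{eq:empty}
\text{no member of $N_i$ has height in $(f_{w_i}+\beta,\ z_a]$.}
\end{equation}
By (E1), fewer than $G_i$ pivots have height in this interval. Also $f_{w_i}\le f_v+\beta\le z_a+\beta$. So for $1\le i\le j$, every curve in $A^5_{w_i}\setminus A^1_{w_{i-1}}$ has height in $(f_{w_{i-1}}+\beta,\ z_a+7\beta]$. The number of such pivots is at most $G_{i-1}+n_a\le2G_i+4G_j\le6G_i$. Thus $v$ is certified.

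\emph{The set.} Take $A=A_v\cup\{f\le z_{a-1}\}$. The two inclusions hold because $z_{a-1}\ge z-7\Lambda\beta$ and $f_v+4\beta\le z_{a+1}\le z$. If $G_j\le n_{a-1}$, then (E1) gives a member of $N_j$ with height in $(z_{a-1},z_a]$. By~\eqref{eq:empty} with $i=j$ we get $f_v+\beta>z_{a-1}$, so $A=A_v$. Otherwise $j=J$. Then the heights in $A\setminus A_v$ lie in $(f_v+\beta,z_a]$, which has mass at most $2\eps$ by~\eqref{eq:empty} and (E3).
\end{proof}

\section{Scalable Algorithms for the Full Model}
\label{sec:algo}

We first maintain the estimates of Section~\ref{sec:sampling} along a sweep, and then treat each shape. Errors of $O(\eps)$ and failure probabilities of $O(\delta)$ suffice, since both parameters can be rescaled.

\subsection{Maintaining the Estimates}

Say that a pair $(\hat r,\hat b)$ \emph{estimates} a set $A$ if it is within $O(\eps)$ of $(r(A),b(A))$.

\begin{theorem}\label{thm:sweep}
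Given a sweep of cost $K$, in $\Ot(K/\eps^2)$ time we can output records $(\tau,v,\hat r,\hat b)$ such that the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] In every record, $v\in N\cup\{\bot\}$ is flagged at position $\tau$, and $(\hat r,\hat b)$ estimates the set $A_v$ at $\tau$.
\item[(ii)] Take any position and any $z$ such that all input curves of height at most $z$ are flagged there. Then some record estimates a set $A$ with $\{f\le z-7\Lambda\beta\}\subseteq A\subseteq\{f\le z\}$ at that position.
\end{enumerate}
\end{theorem}
\begin{proof}
Compute the changes of the $\Ot(1/\eps^2)$ comparators and the pivot flags, and sort them by position. Maintain the counts $\sigma^s$ and $q^\nu_j$, and for each $j$ a balanced search tree holding $N_j$ in the order $\preceq$. Also keep a delayed copy $\bar q^\nu_j(w)$ of each $q^\nu_j(w)$, initially equal to it.

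To \emph{examine} $v$, find its chain, and if $v$ is certified, output a record with the estimates~\eqref{eq:est} computed from the delayed copies. This takes $\Ot(1)$ time. At the first position examine $\bot$ and all pivots. At each later position with a change, update the counts and flags and do the following.
\begin{enumerate}
\item Let $X$ be the set of pivots whose flag or one of whose counts $\sigma^s$ changed. For $w\in X$, let $j(w)$ be the least $j$ with $w\in N_j$. Mark the $G_{j(w)}$ pivots starting at $w$ in the old order. After doing so for all of $X$, update the trees and mark likewise in the new order.
\item Whenever $|q^\nu_j(w)-\bar q^\nu_j(w)|>\eps/\Lambda$, reset the copy and mark the $2G_j$ pivots starting at $w$.
\item Examine all marked pivots and clear the marks.
\end{enumerate}
Runs are cut short at the end of the order.

\emph{Correctness.} Assume (E1)--(E4). The delayed copies alter~\eqref{eq:est} by at most $2\eps$, so (i) follows from Lemma~\ref{lem:sound}.

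If a pivot $w$ occurs as $w_j$ in the chain of $v$, then by (E1) $v$ is among the $G_j\le G_{j(w)}$ pivots starting at $w$. So if $v$ is unmarked, neither its old chain nor its new chain meets $X$. Pivots outside $X$ keep their relative order, so the two chains coincide and $v$ keeps its certification status. The copy $\bar q_j^\nu(w)$ enters the estimate of $v$ only if $w$ is $w_j$ or $w_{j-1}$, and then a reset would have marked $v$. Thus the delayed estimate of $v$ is also unchanged. By induction, at every position the current delayed estimate of each certified pivot appears in some record. Lemma~\ref{lem:complete} now gives (ii).

\emph{Runtime.} A pivot belongs to $X$ at $O(nK)$ positions. So Step 1 places $O(nK\sum_j2^jG_j)=\Ot(K/\eps^2)$ marks in total. Between two resets of $\bar q^\nu_j(w)$, the comparators defining it change at least $\eps|S^\nu_j|/\Lambda\ge\Lambda^3/(2^j\eps)=\Omega(G_j)$ times. So Step 2 places $O(1)$ marks per comparator change.
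\end{proof}

The algorithm only compares positions and never enumerates them, so its dependence on $M$ is polylogarithmic. Its state is constant between the changes it processes. Hence (i) also holds at every position from $\tau$ up to, but excluding, the next such change.

\subsection{Scanning Each Shape}

For halfplanes and disks we clip the estimates to $[0,1]$ and return the record with the largest $\hat\Phi=\phi(\hat r,\hat b)$. The record of $\bot$ stands for a shape outside the unit square.

For Theorem~\ref{thm:main}(a) we begin by sampling. The coreset ranges have VC-dimension $O(\log k)$~\cite{MXP}. In VC-dimension $d$, a sample of size $O((d+\log\frac1\delta)/\eps^2)$ estimates the measure of all ranges within $\eps$, with probability $1-\delta$~\cite{LLS01}. So we replace $r$ and $b$ by the empirical measures of $\Ot(1/\eps^2)$ draws each.

\myParagraph{Halfplanes.}
For a unit vector $\theta$ let $f_t(\theta)=\min_{p\in P_t}\langle p,\theta\rangle$. The sets $\{f\le z\}$ are exactly the coreset ranges of the halfplanes $\langle p,\theta\rangle\le z$. Take $\beta=0$ and flag every curve.

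The convex hulls of $P_t$ and $P_u$ divide the circle of directions into $O(k)$ arcs, on each of which $f_t-f_u=\langle p-p',\theta\rangle$ for fixed $p,p'$. This expression vanishes identically or in at most two directions. So each comparator has $O(k)$ changes, and $K=\Ot(k)$.

As positions take these breakpoints, over all sampled pairs, and the open arcs between them. There are $\Ot(k/\eps^4)$ positions, and the order of the heights is constant on each. Theorem~\ref{thm:sweep} gives records that each estimate a halfplane range, and that together estimate all of them. The time is $\Ot(k/\eps^2)$. Kernels with $k=O(1/\sqrt\alpha)$ give the bound in (b).

\myParagraph{Disks on coresets.}
Let an optimal disk have center $o$ and radius $R$, and put $d_t=\dist(o,P_t)$. If $\mu\{d_t\le R\}\le\eps$, the record of $\bot$ estimates its range. Otherwise let $R'$ be largest with $\mu\{R'\le d_t\le R\}\ge\eps$. Draw $\lceil\eps^{-1}\ln\frac1\delta\rceil$ \emph{anchors} from $\mu$. With probability at least $1-\delta$, some anchor $u$ has $d_u\in[R',R]$. Shrinking the radius to $d_u$ loses $\mu$-mass less than $\eps$. It therefore suffices, for each anchor $u$, to scan the disks with a point of $P_u$ on the boundary and none in the interior.

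For $p\in P_u$ and a unit vector $\theta$, let $D(z)$ be the disk with center $p+z\theta$ and radius $z\ge0$. These disks are nested. Let $f_t(p,\theta)$ be the least $z$ for which $D(z)$ meets $P_t$, provided it exists and the interior of this disk avoids $P_u$. Otherwise let $f_t(p,\theta)=\infty$. Take $\beta=0$ and flag the curves of finite height. Only the order of heights matters, so $\infty$ can be treated as one large number. Whenever the interior of $D(z)$ avoids $P_u$, we have $\{f\le z\}=A_P(D(z))$.

If $p\in P_t$, then $f_t(p,\cdot)=0$. Otherwise follow the ray from $p$ in direction $\theta$ until it leaves the cell of $p$ in the Voronoi diagram of $P_u\cup P_t$. If the exit point exists and has a nearest site $p'\in P_t$, then
\[
f_t(p,\theta)=\frac{|p'-p|^2}{2\langle p'-p,\theta\rangle}.
\]
In all other cases $f_t(p,\theta)=\infty$. The diagram has size $O(k)$, so $f_t$ has $O(k)$ pieces over all $p\in P_u$ together. The reciprocals of the displayed expressions are linear in $\theta$, so two pieces change order $O(1)$ times.

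Concatenate the circles of directions for all $p\in P_u$, and define positions as for halfplanes. This is a sweep of cost $\Ot(k)$ with polynomially many positions. Apply Theorem~\ref{thm:sweep} for each anchor, dividing $\delta$ by the number of anchors. The total time is $\Ot(k/\eps^3)$. With $k=O(L/\alpha)$, this is the bound $\Ot(L/(\alpha\eps^3))$ in Table~\ref{tab:alg}.

\myParagraph{Spatially approximated disks.}
Use the sweep of Section~\ref{sec:spatial}, with $\rho=\infty$ if the radius is unrestricted. Let $\beta$ be the largest power of two with $(7\Lambda+10)\beta\le\alpha$. Since $\Lambda=O(\log\frac1{\beta\eps\delta})$, we have $1/\beta=\Ot(1/\alpha)$.

If $\rho=\infty$, flag every curve. Otherwise flag $u$ when the empty curve is not in $A^5_u$. By~\eqref{eq:comp}, a flagged curve has $f_u<\rho-5\beta$, and every curve with $f_u<\rho-6\beta$ is flagged. Lemma~\ref{lem:comp} and Theorem~\ref{thm:sweep} give the runtime $\Ot((L+\bar\rho)/(\alpha\eps^2))$. It remains to relate records to disks.

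For a record of a pivot $v$ at pixel center $x$, let $C$ be the disk with center $x$ and radius $f_v(x)+4\beta<\rho$. Every curve lies within $\beta$ of its coreset, and $\alpha\ge5\beta$. Hence
\[
H(C^{-\alpha})\subseteq\{f\le f_v\}\subseteq A_v\subseteq\{f\le f_v+4\beta\}\subseteq H(C).
\]

Conversely, let $C$ be any disk, with center $o$ and radius $R\le\rho$. Move $o$ toward the origin by $\kappa=\max\{0,|o|-2/\beta\}$, and let $x$ be a pixel center within $\beta$ of the result. For a unit vector $\theta$, a number $y\ge2/\beta$, and $p\in[0,1]^2$,
\[
0\le|y\theta-p|-(y-\langle\theta,p\rangle)\le\frac{|p|^2}{2(y-\sqrt2)}\le\beta.
\]
It follows that $\big||o-p|-|x-p|-\kappa\big|\le2\beta$ for all $p\in[0,1]^2$. Put $z=R-\kappa-7\beta$. At position $x$ all curves of height at most $z$ are flagged, and
\[
H(C^{-\alpha})\subseteq\{f\le z+10\beta-\alpha\}\subseteq\{f\le z-7\Lambda\beta\},\qquad\{f\le z\}\subseteq H(C).
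\]
By Theorem~\ref{thm:sweep}(ii), some record estimates a set between $H(C^{-\alpha})$ and $H(C)$. Let $A(C)$ be this set, except that the returned disk $\hat C$ receives the set $A_v$ of its own record. This is an $\alpha$-rule, and the output is $O(\eps)$-approximate for it.

\myParagraph{Rectangles.}
Here we scan a grid directly. A \emph{block} is the product of an interval of columns and an interval of rows.

\begin{lemma}\label{lem:grid}
Let each of $Z=\Ot(1/\eps^2)$ labeled trajectories be given as a set of cells in a $g\times g$ grid. In $\Ot(g^2/\eps^2)$ time we can list blocks, with the number of trajectories of each label that they meet, so that every block contains a listed block meeting at most $2\eps Z$ fewer trajectories.
\end{lemma}
\begin{proof}
Pad $g$ to a power of two and build a two-dimensional prefix-sum table for each trajectory. List all single cells. For any other block, let $X$ and $Y$ be the smallest dyadic intervals containing its columns and its rows. We treat $|X|\le|Y|$; the other case is symmetric. Then the bottom row $y_1$ is in the lower half of $Y$, and the top row $y_2$ is in the upper half.

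Enumerate the pairs $(X,Y)$, and for each pair the at most $|X|^2\le|X||Y|$ column intervals within $X$. The number of choices is at most $\sum_X|X|\cdot\sum_Y|Y|=g^2(1+\log_2g)^2$.

Fix one choice. Within the chosen columns, let $\mathrm{lo}_t$ be the highest row of the lower half of $Y$ occupied by $t$, or $-\infty$ if there is none. Let $\mathrm{hi}_t$ be the lowest occupied row of the upper half, or $+\infty$. Binary search in the table finds both. The block misses $t$ exactly when $\mathrm{lo}_t<y_1$ and $y_2<\mathrm{hi}_t$.

As candidates for $y_2$, keep the lowest row of the upper half and every $\lceil\eps Z\rceil$-th entry in the sorted list of finite values $\mathrm{hi}_t$. Rounding $y_2$ down to a candidate loses at most $\eps Z$ trajectories. Choose candidates for $y_1$ symmetrically. Bucketing the pairs $(\mathrm{lo}_t,\mathrm{hi}_t)$ and taking prefix sums gives the counts for all $O(1/\eps^2)$ pairs of candidates in $\Ot(Z+1/\eps^2)$ time.
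\end{proof}

For (b), use the uniform grid of closed cells with $g=\lceil1/\alpha\rceil$. Let $A(C)$ be the set of curves meeting a cell contained in $C$. A cell containing a point of $C^{-\alpha}$ lies in $C$, so this is an $\alpha$-rule. The cells inside $C$, if any, form a block. By Hoeffding's inequality, $O(\eps^{-2}\log(g/\delta))$ draws from each of $r$ and $b$ estimate all of the at most $g^4$ blocks. Listing the cells of a curve takes $O(m+L/\alpha)=O(m+g^2)$ time. Apply Lemma~\ref{lem:grid} and return the best listed block, or the empty range if that is better.

For (a), sort the sampled coreset points by $x$-coordinate and draw a vertical line through every $\lceil\eps Z\rceil$-th one. Use these lines and the open strips they bound as columns, and define rows likewise. Then $g=O(k/\eps)$. The points of any block can be cut out by a closed rectangle. Rounding a rectangle inward to a block, or to the empty range, loses points from at most four open strips, and so at most $4\eps Z$ trajectories. Lemma~\ref{lem:grid} gives time $\Ot(k^2/\eps^4)$. This completes the proof of Theorem~\ref{thm:main}.

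\section{Lower Bounds}
\label{sec:lower}

The bounds here concern the value $\hat\Phi$, and they hold whichever $\alpha$-rule an algorithm chooses. A \emph{probe} reads one waypoint of one trajectory. Labels are free, and probes may be adaptive.

\begin{theorem}\label{thm:lower}
Let $\phi=|r-b|$ and $\eps,\alpha\le1/100$. An algorithm that returns an $(\eps,\alpha)$-approximate solution with probability at least $2/3$ needs, in the worst case,
\begin{enumerate}
\item[(a)] $\Omega(1/(\sqrt\alpha\,\eps^2))$ probes for halfplanes, if $L\ge4$, even when $m=O(1/\sqrt\alpha)$;
\item[(b)] $\Omega(L/(\alpha\eps^2))$ probes for rectangles, and for disks with any radius bound $\rho\in[\alpha,\infty]$, if $25\alpha\le L\le1/\alpha$, even when $m=O(L/\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct curves $t_x$ for $x\in\{0,1\}^k$ and shapes $C_1,\dots,C_k$. Each curve has $O(k)$ waypoints, and each waypoint depends on at most one bit. The curve $t_x$ meets $C_i^{-\alpha}$ if $x_i=1$, and misses $C_i$ if $x_i=0$.

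For (a), let $k=\lfloor1/\sqrt\alpha\rfloor$. Let $o$ be the center of the square and let $\theta_1,\dots,\theta_k$ be equally spaced unit vectors in circular order. Waypoint $i$ is $o+(\frac12-2\alpha(1-x_i))\theta_i$, and $C_i=\{p:\langle p-o,\theta_i\rangle\ge\frac12-\alpha\}$. No other waypoint lies in $C_i$, because $\frac12\cos\frac{2\pi}k\le\frac12-\frac4{k^2}\le\frac12-4\alpha$. The length is at most $\pi+4\alpha k\le4$.

For (b), let $k=\min\{\lfloor L/(25\alpha)\rfloor,\lfloor1/(10\alpha)\rfloor^2\}=\Omega(L/\alpha)$. Walk back and forth along the rows of a grid of spacing $10\alpha$, through the lower-left corners $p_1,\dots,p_k$ of $k$ cells. At $p_i$ make a detour to $p_i+(5\alpha,5\alpha)$ and back if $x_i=1$, and to $p_i+(\alpha,\alpha)$ and back otherwise. The length is at most $25\alpha k\le L$. Let $C_i$ be the disk of radius $\alpha$, or the square of side $2\alpha$, centered at $p_i+(5\alpha,5\alpha)$.

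Now form an input of $Z$ recorded and $Z$ other curves, with independent bits. Under the distribution $\mathcal D_0$ all bits are fair. Under $\mathcal D_i$, bit $i$ of each recorded curve is instead $1$ with probability $\frac12+6\eps$. Take $Z$ so large that, with probability $0.99$, the empirical distribution of each group is within $\eps/10$ of its law in total variation.

On this event, under $\mathcal D_0$ every set of curves has $\Phi\le0.1\eps$, so a correct answer has $\hat\Phi\le1.1\eps$. Under $\mathcal D_i$ every $\alpha$-rule has $\Phi(A(C_i))\ge2.9\eps$, so a correct answer has $\hat\Phi\ge1.9\eps$. Hence the laws of the algorithm's transcript under $\mathcal D_0$ and $\mathcal D_i$ have total variation distance at least $0.3$.

Suppose the algorithm makes at most $Q$ probes. For some $i$, the expected number of probes under $\mathcal D_0$ that involve bit $i$ is at most $Q/k$. By the chain rule, the Kullback--Leibler divergence of the two transcript laws is at most
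\[
\frac Qk\,\mathrm{KL}\big(\tfrac12\,\big\|\,\tfrac12+6\eps\big)=O(Q\eps^2/k).
\]
Pinsker's inequality gives $Q=\Omega(k/\eps^2)$.
\end{proof}

\myParagraph{The quadratic term for rectangles.}
Orthogonal Vectors asks whether two lists of $k$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The following reduction uses the two opposite diagonals with which Kaplan et al.~\cite{KRSV08} encode matrix products in colored range counting.

\begin{theorem}\label{thm:ov}
Let $\phi=r-b$ and $0<\gamma<1$. Suppose $(\eps,\alpha)$-approximate rectangle scanning with $L=O(1)$ and $m=O(1/\alpha)$ takes time $\alpha^{-2+\gamma}\eps^{-O(1)}$. Then Orthogonal Vectors can be solved in time $O(k^{2-\gamma}d^{O(1)})$, with the same success probability.
\end{theorem}
\begin{proof}
Encode each vector as a subset of $[d]\times\{1,2,3\}$, coordinate by coordinate. In the first list use $0\mapsto\{1\}$ and $1\mapsto\{2,3\}$. In the second use $0\mapsto\{2\}$ and $1\mapsto\{1,3\}$. For the resulting sets $U_i$ and $V_j$, the size $|U_i\cup V_j|$ is $2d$ plus the inner product of the two vectors.

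Put $\alpha=1/(16k+8)$. Measure in units of $2\alpha$ from the center of the square, so that the square is $[-4k-2,4k+2]^2$. Let $p_i=(4i,4(k+1-i))$ and $e=(1,1)$. The two recorded curves are the staircase $p_1,\ p_1+(4,0),\ p_2,\ p_2+(4,0),\dots,p_k$ and its reflection in the origin.

For each $y\in[d]\times\{1,2,3\}$ add an unrecorded curve. For $i=1,\dots,k$ it visits $p_i-e$ if $y\in U_i$, and $p_i+e$ otherwise. It continues through $(4k+2,4)$, $(4k+2,-4k-2)$, and $(-4,-4k-2)$. Then, for $j=1,\dots,k$, it visits $-p_j+e$ if $y\in V_j$, and $-p_j-e$ otherwise. Finally add one-point curves at the upper-left corner until $|T|=10(d+1)$. All curves have $O(k)$ waypoints and length $O(1)$ in the original units.

Let $C$ be the rectangle with corners $-p_j-e/2$ and $p_i+e/2$. Both recorded curves meet $C^{-\alpha}$. The curve of any $y\notin U_i\cup V_j$ passes above, to the right of, below, and to the left of $C$, in that order, without meeting it. So if the pair $(i,j)$ is orthogonal, every $\alpha$-rule gives $\Phi(A(C))\ge1-(2d+2)/|T|=0.8$.

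Now suppose no pair is orthogonal, and let $C$ be any rectangle. If $A(C)$ omits a recorded curve, then $\Phi(A(C))\le\frac12$. Otherwise $C$ meets both staircases, so it contains some $p_i$ and some $-p_j$. Then $C^{-\alpha}$ contains $p_i-e$ and $-p_j+e$. Thus $A(C)$ includes the curves of all $y\in U_i\cup V_j$, and $\Phi(A(C))\le0.8-1/|T|$. Taking $\eps=1/(3|T|)$ separates the two cases. The construction takes $O(kd)$ time.
\end{proof}

\section{Previous and Related Work}

The closest work is that of Matheny, Xie, and Phillips~\cite{MXP}. The full model, the trajectory coresets, and the VC-dimension bound are theirs, and they build on two-level sampling for points~\cite{SSSS,MP18}. For points, Matheny and Phillips later obtained time $\Ot(\eps^{-d})$ for halfspaces in $\R^d$, and hence $\Ot(\eps^{-3})$ for disks, by subsampling down a hierarchy of cuttings~\cite{MP21}. Their bound for rectangles and general $\phi$ is $O(\eps^{-4})$~\cite{MP18}. Theorem~\ref{thm:main}(a) recovers these exponents at $k=1$, and we claim no improvement on them.

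The telescoping sum~\eqref{eq:est} follows~\cite{MP21} and multilevel Monte Carlo~\cite{Gil08}. The nested pivots form a skip list~\cite{Pug90}, and processing only changed comparisons is the viewpoint of kinetic data structures~\cite{BGH99}. What we add is a fixed set of $\Ot(\eps^{-2})$ pairs serving all positions, and the certification that keeps the error at $\eps$ when comparisons are imprecise.

Allowing errors near the boundary of a range goes back to Arya and Mount~\cite{AM00}. Aiger, Kaplan, and Sharir~\cite{AKS20} use this model for maximum depth among halfspaces and simplices. Refining a quadtree until a simple approximation suffices underlies approximate Voronoi diagrams~\cite{HP01} and approximate polytope membership~\cite{AFM18}. Lemma~\ref{lem:comp} is a construction of this kind, with additive error and size governed by arclength. Splitting rectangles along a line is standard~\cite{BCNP14}, and the divergence argument in Theorem~\ref{thm:lower} is the usual one for bandits~\cite{ACFS02}.

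Colored maximum range sum, studied by Gusain, Rahul, and Subramanian~\cite{GRS25}, also counts each trajectory once. It places a shape of fixed size so as to meet the most colors, and has no baseline population.

\section{Conclusion}

For $L\ge4$, the complexity of $(\eps,\alpha)$-approximate scanning in the full model is $\alpha^{-1/2}\eps^{-2}$ for halfplanes and $L\alpha^{-1}\eps^{-2}$ for disks, up to logarithmic factors and the time to read the sampled curves. The disk bound is also tight for shorter curves when the radius is $O(L)$.

Two gaps remain. For very short curves and unrestricted radii, we do not know whether $\Ot(L/(\alpha\eps^2)+\eps^{-3})$ time is possible. For rectangles, Section~\ref{sec:lower} addresses the two exponents separately and does not prove a lower bound of their product. We have not optimized the logarithmic factors or implemented the algorithms.

\end{document}
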